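\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cov}{\operatorname{cov}}

\title{A sharp bound on the integrality gap in the unweighted maximum $3$-coverage problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berger and Holzman showed that $n/2$ edges suffice to cover a regular $3$-uniform hypergraph on $n$ vertices. We ask how much of such a hypergraph can be covered with fewer edges. We prove that $m$ edges can always cover at least $\min\{3m,\,2m+n/7,\,m+n/2,\,n\}$ vertices. When $28$ divides $n$, this is best possible for every $m$. The bound comes from an edge cover of size at most $n/2$ that contains a matching of size at least $n/7$. For arbitrary hypergraphs with edges of size at most $3$, we show that the linear programming relaxation of the unweighted maximum coverage problem has integrality gap exactly $21/17$. We give an application to nearly stable families of triples.
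\end{abstract}

\section{Introduction}
Throughout, $H=(V,E)$ is a finite hypergraph with $n\ge1$ vertices, with no empty edge and no isolated vertex. Its \emph{rank} is the largest size of an edge. It is \emph{$3$-uniform} if all edges have size $3$, and \emph{regular} if all vertices lie in the same number of edges. A \emph{matching} is a family of disjoint edges, and an \emph{edge cover} is a family of edges with union $V$. We write $\rho(H)$ for the least size of an edge cover.

For $x:E\to\mathbb R_+$, put $|x|=\sum_e x(e)$ and call $\sum_{e\ni v}x(e)$ the \emph{load} of $v$. The function $x$ is a \emph{fractional matching} if all loads are at most $1$, a \emph{fractional edge cover} if all are at least $1$, and an \emph{exact} fractional edge cover if all equal $1$. The least value of $|x|$ over fractional edge covers is $\rho^*(H)$. Berger and Holzman recently determined how far apart $\rho$ and $\rho^*$ can be in rank $3$.

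\begin{theorem}[\cite{BH}]\label{thm:BH}
If $H$ has rank at most $3$, then $\rho(H)\le\frac32\rho^*(H)$. In particular, a $3$-uniform hypergraph with an exact fractional edge cover satisfies $\rho(H)\le\frac n2$.
\end{theorem}

Thus a budget of $n/3$, which suffices fractionally, may have to be raised to $n/2$. Suppose that the budget cannot be raised, or can be raised only in part. How many vertices must then stay uncovered?

For a positive integer $m$, let $\cov(H,m)$ be the largest number of vertices covered by at most $m$ edges. Computing it is the (unweighted) \emph{maximum coverage problem}, and in rank at most $3$ we call it maximum $3$-coverage. Its linear programming relaxation has the value
\[
\cov^*(H,m)=\max\Bigl\{\sum_{v\in V}\min\bigl\{1,\textstyle\sum_{e\ni v}x(e)\bigr\}\ :\ x:E\to\mathbb R_+,\ |x|\le m\Bigr\},
\]
and the \emph{integrality gap} is the ratio $\cov^*(H,m)/\cov(H,m)$.

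Cornu\'ejols, Fisher and Nemhauser~\cite{CFN} proved that $\cov\ge(1-1/e)\cov^*$ for all hypergraphs. Ageev and Sviridenko~\cite{AS} obtained the factor $1-(1-1/d)^d$ when all degrees are at most $d$. For rank $3$, Caragiannis and Monaco~\cite{CaMo} gave a $\frac65$-approximation algorithm, whose guarantee refers to the integral optimum. We know of no earlier determination of the integrality gap in rank $3$. It turns out to be $\frac{21}{17}$, slightly more than $\frac65$.

\begin{theorem}\label{thm:gap}
If $H$ has rank at most $3$, then for every positive integer $m$
\[
\cov(H,m)\ge\frac{17}{21}\cov^*(H,m).
\]
\end{theorem}

For small budgets, the problem is one about matchings, and the relevant bound is F\"uredi's.

\begin{theorem}[\cite{Fu}]\label{thm:Fu}
A $3$-uniform hypergraph with a fractional matching $x$ has a matching of size at least $\frac37|x|$.
\end{theorem}

So a $3$-uniform hypergraph with an exact fractional edge cover has a matching of size at least $n/7$ and an edge cover of size at most $n/2$. Theorems~\ref{thm:BH} and~\ref{thm:Fu} give no relation between these two families. Our second result says that they can be nested, and this settles the budgets in between.

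\begin{theorem}\label{thm:profile}
Let $H$ be $3$-uniform, with an exact fractional edge cover. Then:
\begin{itemize}
\item[(a)] $H$ has an edge cover of size at most $\frac n2$ that contains a matching of size at least $\frac n7$.
\item[(b)] For every positive integer $m$,
\begin{equation}\label{eq:profile}
\cov(H,m)\ge\min\Bigl\{3m,\ 2m+\frac n7,\ m+\frac n2,\ n\Bigr\}.
\end{equation}
\end{itemize}
\end{theorem}

In a regular hypergraph, a suitable constant function is an exact fractional edge cover. This gives the following special case.

\begin{corollary}\label{cor:reg}
Every regular $3$-uniform hypergraph satisfies~\eqref{eq:profile}. In particular, some $\lceil n/3\rceil$ of its edges leave at most $4n/21$ vertices uncovered.
\end{corollary}

Two regular hypergraphs show that these results are sharp.

\begin{example}[Fano planes]
Let $H$ consist of $n/7$ disjoint Fano planes. Any two lines of a plane meet, so $j$ of its lines cover at most $2j+1$ points. Hence $\cov(H,m)\le 2m+n/7$. For $n=21$ and $m=7$ we get $\cov(H,7)\le17$, while weight $\frac13$ on every line gives $\cov^*(H,7)=21$. Thus equality holds in Theorem~\ref{thm:gap}.
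\end{example}

\begin{example}[$K_4^{(3)}$]
Let $H$ consist of $n/4$ disjoint complete $3$-uniform hypergraphs on four vertices. In each of them, $j$ edges cover at most $j+2$ vertices. Hence $\cov(H,m)\le m+n/2$.
\end{example}

The upper bounds $3m$ and $n$ hold in both examples. So when $28$ divides $n$, one of the two attains equality in~\eqref{eq:profile} for each $m$.

Both theorems are proved by rounding a fractional solution step by step. As in the work of F\"uredi~\cite{Fu} and of Chan and Lau~\cite{CL} on matchings, linear algebra supplies a vertex of small degree at which to round. The difficulty here is that two objectives must be preserved together, and sometimes the available steps help one at the expense of the other. We show that such steps come in pairs with opposite effects. We then keep a running balance for each objective, and choose between the two steps so that the balances stay in a suitable region of the plane. The argument uses Theorem~\ref{thm:Fu}. It does not use Theorem~\ref{thm:BH}, of which it gives another proof.

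Section~2 sets up the rounding, and Section~3 contains the proofs. Section~4 applies Theorem~\ref{thm:gap} to the stable families of triples considered in~\cite{BH}.

\section{Preliminaries}
It is convenient to work with disjoint subsets of edges in place of overlapping edges. We describe this setting first, then recall two facts about matchings, and finally define the rounding steps.

\subsection{Packings}
A \emph{packing} in a hypergraph is a family $P$ of disjoint sets of size $2$ or $3$, each contained in an edge. We put
\[
t(P)=|\{e\in P:|e|=3\}|,\qquad w(P)=\sum_{e\in P}(|e|-1).
\]
These are our two objectives.

\begin{lemma}\label{lem:pack}
Let $H$ have rank at most $3$, and let $P$ be a packing in $H$ with $t(P)=t$ and $w(P)=w$. Then $H$ has an edge cover of size at most $n-w$ that contains a matching of size $t$. Moreover, for every $m$,
\[
\cov(H,m)\ge\min\{3m,\ 2m+t,\ m+w,\ n\}.
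\]
\end{lemma}
\begin{proof}
Add singletons to $P$ to obtain a partition of $V$ into $n-w$ parts, and list the parts by decreasing size. The first $m$ parts contain $3m$ vertices if $m\le t$, they contain $2m+t$ vertices if $t\le m\le|P|$, and they contain $m+w$ vertices if $|P|\le m\le n-w$. Now replace each part by an edge containing it. The parts of size $3$ are edges already.
\end{proof}

A \emph{fractional packing} $f$ assigns non-negative weights to the $2$-subsets and $3$-subsets of a finite set, so that every load is at most $1$. The sets of positive weight are the \emph{pairs} and \emph{triples} of $f$. An \emph{$f$-packing} is a packing in the hypergraph that they form. We write $\pi$ and $\tau$ for the total weight of the pairs and of the triples, and $\pi_v$ and $\tau_v$ for the weight of those that contain $v$.

The hypergraph $F(f)$ has as vertices the elements of positive load. Its edges are the pairs and triples of $f$, together with a singleton $\{v\}$ of weight $1-\pi_v-\tau_v$ for each vertex at which this number is positive. So the weights form an exact fractional edge cover of $F(f)$.

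\subsection{Extending a matching}
A graph has a maximum fractional matching supported on disjoint edges and odd cycles (see~\cite{LP}). An odd cycle of length $2j+1$ carries weight at most $j+\frac12$ and contains $j$ disjoint edges. This gives a standard bound.

\begin{lemma}\label{lem:graph}
A graph with a fractional matching of size $\pi$ has a matching of size at least $\frac23\pi$.
\end{lemma}

The inequality in the next lemma is due, in dual form, to Tuza~\cite{Tu} and to Chv\'atal and McDiarmid~\cite{CM}. We repeat the known edge-colouring proof, because we need to prescribe the matching.

\begin{lemma}\label{lem:CM}
Let $F$ be a hypergraph of rank at most $3$ with $n$ vertices and $\ell$ edges, repeated edges allowed, in which every degree is at least $3$. Then every maximal matching $M$ of edges of size $3$ extends to a packing $P$ with
\[
w(P)\ge n-\frac{n+\ell}{4}.
\]
\end{lemma}
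\begin{proof}
Let $t=|M|$, and let $R$ be the set of the $n-3t$ vertices missed by $M$. At most $\ell-t$ edges meet $R$, and by maximality their traces on $R$ have size at most $2$. Shrink these traces until every vertex of $R$ lies in exactly three of them. At least $3|R|-(\ell-t)$ traces still have size $2$. They form a multigraph of maximum degree at most $3$, which is $4$-edge-colourable by Shannon's theorem~\cite{Sh}. Adding a largest colour class to $M$ gives
\[
w(P)\ge2t+\frac{3(n-3t)-\ell+t}{4}=n-\frac{n+\ell}4.\qedhere
\]
\end{proof}

\subsection{Reductions}
A \emph{reduction} of $f$ with \emph{gain} $(t_0,w_0)$ replaces $f$ by a fractional packing $f'$ with the following two properties.
\begin{itemize}
\item $F(f')$ has fewer vertices than $F(f)$, or equally many vertices and fewer edges.
\item For every $f'$-packing $P'$ there is an $f$-packing $P$ with $t(P)\ge t(P')+t_0$ and $w(P)\ge w(P')+w_0$.
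\end{itemize}
Let $\Delta\tau$ and $\Delta\pi$ be the amounts by which $\tau$ and $\pi$ decrease; they may be negative. The \emph{surplus} of the reduction is the vector $(\alpha,\beta,\gamma)$ given by
\begin{align*}
\alpha&=7t_0-3\Delta\tau,\\
\beta&=6w_0-9\Delta\tau-4\Delta\pi,\\
\gamma&=21w_0-30\Delta\tau-14\Delta\pi.
\end{align*}
The proof of Theorem~\ref{thm:profile} uses $\alpha$ and $\beta$, and that of Theorem~\ref{thm:gap} uses $\alpha$ and $\gamma$. Vectors are compared coordinatewise, and a reduction is \emph{free} if its surplus is non-negative. Note that
\begin{equation}\label{eq:gamma}
\gamma=\tfrac72\beta+\tfrac32\Delta\tau,
\end{equation}
so a reduction with $\alpha,\beta,\Delta\tau\ge0$ is free.

The basic reduction is to \emph{take} a triple $g$. We replace every pair or triple $e$ by $e\setminus g$, discard the sets of size less than $2$, and add up the weights of equal sets. The gain is $(1,2)$, and $\Delta\tau$ is the weight of the triples that meet $g$. The following table shows how much a set meeting $g$ loses, per unit of its weight.
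\[
\begin{array}{l|cc}
&9\tau+4\pi&30\tau+14\pi\\ \hline
\text{a pair}&4&14\\
\text{a triple with one vertex in }g&5&16\\
\text{a triple with two or three vertices in }g&9&30
\end{array}
\]
In particular, the loss is at most $5$, respectively $16$, for each vertex that the set has in $g$.

\begin{lemma}\label{lem:two}
If a vertex $v$ lies in exactly one or two triples of $f$, then $f$ has a reduction with surplus at least $(1,\,-2\pi_v,\,3-7\pi_v)$.
\end{lemma}
\begin{proof}
Let the triples at $v$ have weights $\varepsilon\ge\varepsilon'$, where $\varepsilon'=0$ if there is only one. Take a triple $g\ni v$ of weight $\varepsilon$. At each vertex of $g\setminus\{v\}$, the sets other than $g$ have total weight at most $1-\varepsilon$. Hence $\Delta\tau\le\varepsilon+\varepsilon'+2(1-\varepsilon)\le2$. Using $\varepsilon'\le\varepsilon$ and $\varepsilon+\varepsilon'=\tau_v\le1-\pi_v$, we also get
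\begin{align*}
9\Delta\tau+4\Delta\pi&\le9\varepsilon+5\varepsilon'+4\pi_v+10(1-\varepsilon)\\
&\le10+2\tau_v+4\pi_v\le12+2\pi_v,\\
30\Delta\tau+14\Delta\pi&\le30\varepsilon+16\varepsilon'+14\pi_v+32(1-\varepsilon)\\
&\le32+7\tau_v+14\pi_v\le39+7\pi_v.\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorems~\ref{thm:gap} and~\ref{thm:profile}}
The two theorems will follow from two statements about fractional packings.

\begin{proposition}\label{pro:gap}
Every fractional packing $f$ has an $f$-packing $P$ with
\[
21\,t(P)\ge9\tau-8\pi\qquad\text{and}\qquad21\,w(P)\ge30\tau+13\pi.
\]
\end{proposition}

\begin{proposition}\label{pro:profile}
Let $f$ be a fractional packing on $n$ vertices with $\tau_v=1$ for every vertex $v$. Then there is an $f$-packing $P$ with $t(P)\ge\frac n7$ and $w(P)\ge\frac n2$.
\end{proposition}

Subsection~3.1 derives the theorems from the propositions. Subsection~3.2 shows which reductions are always available, and Subsection~3.3 proves the propositions by choosing among them.

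\subsection{Proof of the theorems from the propositions}
Theorem~\ref{thm:profile} is immediate from Proposition~\ref{pro:profile} and Lemma~\ref{lem:pack}.

For Theorem~\ref{thm:gap}, let $x$ attain $L=\cov^*(H,m)$. For each vertex $v$ of load greater than $1$, move weight from sets $e\ni v$ to the sets $e\setminus\{v\}$ until its load is $1$. This leaves the other loads unchanged. Let $\tau,\pi,\sigma$ be the final weights on the sets of size $3,2,1$. Then
\[
L=3\tau+2\pi+\sigma,\qquad m\ge\tau+\pi+\sigma.
\]
Proposition~\ref{pro:gap} gives a packing in $H$ whose parameters $t,w$ satisfy
\begin{align*}
21(2m+t)&\ge51\tau+34\pi+42\sigma\ge17L,\\
21(m+w)&\ge51\tau+34\pi+21\sigma\ge17L.
\end{align*}
Since also $3m\ge L$ and $n\ge L$, Lemma~\ref{lem:pack} yields $\cov(H,m)\ge\frac{17}{21}L$.

\subsection{The available reductions}
\begin{lemma}\label{lem:main}
Every non-zero fractional packing $f$ has one of the following:
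\begin{itemize}
\item[(a)] A free reduction.
\item[(b)] Two reductions whose surpluses are at least
\[
\bigl(1+3(\varepsilon+\lambda),\ 5\varepsilon+\lambda-2,\ 16\varepsilon+2\lambda-4\bigr)
\]
and
\[
\bigl(-3(\varepsilon+\lambda),\ 2-5\varepsilon-\lambda,\ 7-16\varepsilon-2\lambda\bigr),
\]
for some $0\le\lambda\le\varepsilon$.
\item[(c)] Two reductions whose surpluses are at least $(4,-1,0)$ and $(-3,5,0)$.
\end{itemize}
\end{lemma}

We begin with the configuration that is responsible for~(b).

\begin{claim}\label{cl:fold}
Suppose that $v$ lies in exactly one triple $g$ and in exactly one pair $\{u,v\}$, and that $\tau_u\le f(g)$. Then (a) or (b) holds.
\end{claim}
\begin{proof}
Write $g=\{v,p,q\}$ and $\varepsilon=f(g)$. We distinguish three cases.

\medskip\noindent\underline{Case I}. $u\in g$.

Then $g$ is the only triple at $u$. Taking $g$ gives $\Delta\tau\le1$ and
\[
9\Delta\tau+4\Delta\pi\le9\varepsilon+4(1-\varepsilon)+5(1-\varepsilon)=9.
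\]
This reduction is free.

\medskip\noindent\underline{Case II}. Some triple $h\ni u$ is disjoint from $g$.

Take both $g$ and $h$, with gain $(2,4)$. We count in turn $g$, the sets at $u$, the other sets at $p$ and $q$, and the sets at the remaining two vertices of $h$. This gives $\Delta\tau\le\varepsilon+\tau_u+2(1-\varepsilon)+2\le4$. As $5\tau_u+4\pi_u\le4+\varepsilon$, it also gives
\[
9\Delta\tau+4\Delta\pi\le9\varepsilon+(4+\varepsilon)+10(1-\varepsilon)+10=24.
\]
This reduction is free as well.

\medskip\noindent\underline{Case III}. $u\notin g$, and every triple at $u$ contains $p$ or $q$.

Put $\lambda=f(\{u,p,q\})$ and $\mu=\tau_u-\lambda$, so that $\lambda+\mu\le\varepsilon$. The first reduction takes $g$. The set $\{u,p,q\}$ is counted at both $p$ and $q$, and therefore
\begin{align*}
\Delta\tau&\le\varepsilon+2(1-\varepsilon)-\lambda,\\
9\Delta\tau+4\Delta\pi&\le9\varepsilon+4(1-\varepsilon)+10(1-\varepsilon)-\lambda,\\
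30\Delta\tau+14\Delta\pi&\le30\varepsilon+14(1-\varepsilon)+32(1-\varepsilon)-2\lambda.
\end{align*}
This is the first surplus in~(b).

For the second reduction, remove all pairs and triples that contain $u$ or $v$. For each removed triple $\{u,p,r\}$ or $\{u,q,r\}$ with $r\notin\{p,q\}$, add its weight to $\{p,q,r\}$. Finally, add weight $\varepsilon-\mu+\lambda$ to $\{p,q\}$. Each of $p,q$ receives weight $\varepsilon+\lambda$ in all, which it had lost with $g$ and $\{u,p,q\}$. No other load increases either, so the result is a fractional packing $f'$.

We check that the gain is $(0,1)$. Let $P'$ be an $f'$-packing, and call a member \emph{new} if it is not contained in a pair or triple of $f$. A new member has the form $\{p,q,r\}$, $\{p,r\}$ or $\{q,r\}$, where $\{u,r\}$ is contained in a triple of $f$. There are four possibilities.
\begin{itemize}
\item If no member is new, add $\{u,v\}$.
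\item If $\{p,q,r\}$ is a new member, it is the only one. Replace it by $g$ and $\{u,r\}$.
\item If the only new member has size $2$, say $\{q,r\}$, replace it by $\{v,q\}$ and $\{u,r\}$.
\item If there are two new members $\{q,r\}$ and $\{p,s\}$, then $\{u,p,r\}$ and $\{u,q,s\}$ are triples of $f$. Replace the two members by $\{p,r\}$, $\{q,s\}$ and $\{u,v\}$.
\end{itemize}
Each time we obtain an $f$-packing with the same $t$ and with $w$ larger by $1$. Moreover,
\[
\Delta\tau=\varepsilon+\lambda,\qquad
\Delta\pi=\pi_u-(\varepsilon-\mu+\lambda)\le1-\varepsilon-2\lambda,
\]
because $\pi_u\le1-\lambda-\mu$. This is the second surplus in~(b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
All our reductions act within one component of $F=F(f)$, so we may assume that $F$ is connected. Let it have $n$ vertices and $\ell$ edges. We suppose that neither (a) nor (b) holds, and prove~(c).

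If $f$ had no triple, Lemma~\ref{lem:graph} would give a free reduction to $f'=0$. So $f$ has a triple.

\begin{claim}\label{cl:sparse}
We have $\ell\le n+1$. If equality holds, then $F$ has a singleton edge.
\end{claim}
\begin{proof}
Let $z$ be a non-zero real function on the edges of $F$ whose sum at every vertex is zero. It has a negative value, so we can add a positive multiple of $z$ to the weights until some weight vanishes. This is a reduction with gain $(0,0)$.

If $\ell\ge n+2$, we can choose $z$ to have zero sum on the triples too. After a change of sign, its sum on the pairs is non-negative. Then $\Delta\tau=0$ and $\Delta\pi\le0$, and the reduction is free.

If $\ell=n+1$ and there is no singleton, choose $z$ with non-negative sum on the triples. Then $\Delta\tau\le0$ and $3\Delta\tau+2\Delta\pi=0$. The surplus is $-\Delta\tau\cdot(3,3,9)$, and again the reduction is free.
\end{proof}

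The \emph{type} of a vertex is the list of the sizes of the edges of $F$ that contain it. Its \emph{excess} is $\sum_{e\ni v}1/|e|-1$. By Claim~\ref{cl:sparse},
\begin{equation}\label{eq:excess}
\text{the excesses add up to }\ell-n\le1.
\end{equation}

By Lemma~\ref{lem:two}, a vertex that lies in no pair lies in at least three triples. Type $(2)$ does not occur, since a pair of weight $1$ would be all of $F$. Type $(2,3)$ does not occur either. Indeed, if the triple had weight $\varepsilon$, then the pair $\{u,v\}$ would have weight $1-\varepsilon$, so $\tau_u\le\varepsilon$ and Claim~\ref{cl:fold} would apply. We conclude the following.
\begin{itemize}
\item Every excess is non-negative, and excess $0$ occurs only for the types $(2,2)$ and $(3,3,3)$.
\item A \emph{mixed} vertex, meaning one that lies in both a pair and a triple, has excess at least $\frac16$. Equality holds only for the type $(2,3,3)$.
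\item Every vertex has degree at least $3$ in $F$, unless its type is $(2,2)$ or $(1,2)$.
\end{itemize}

\begin{claim}\label{cl:pendant}
If $F$ has a vertex of degree $2$, then it has a vertex of type $(1,2)$.
\end{claim}
\begin{proof}
Suppose that type $(2,2)$ occurs and type $(1,2)$ does not. As $F$ is connected and has a triple, it has a mixed vertex. So $\ell=n+1$, and there is a singleton $\{v\}$. By~\eqref{eq:excess}, the type of $v$ is $(1,2,3)$, $(1,2,2)$ or $(1,3,3,3)$. The last two have excess $1$, which leaves no room for a mixed vertex. Hence $v$ has type $(1,2,3)$ and excess $\frac56$.

Let $\{u,v\}$ be the pair at $v$. Since Claim~\ref{cl:fold} does not apply, $u$ lies in a triple. Thus $u$ has type $(2,3,3)$, and all vertices other than $u,v$ have excess $0$. But then every pair other than $\{u,v\}$ joins two vertices of type $(2,2)$, and these vertices are disconnected from the rest of $F$.
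\end{proof}

We now round all of $f$ in one step. An $f$-packing $P$ defines a reduction to $f'=0$, with gain $(t(P),w(P))$.

The pairs that join two vertices of degree $2$ divide those vertices into paths, as a cycle would be all of $F$. A path with $j$ vertices can be covered by $\lceil j/2\rceil$ pairs of $f$, and it contains $\lceil j/2\rceil$ pairwise non-adjacent vertices. Let $k$ be the sum of these numbers over all the paths, and let $\sigma$ be the weight of the singletons. We have found $k$ vertices that lie in no triple, no two of them in a common edge. Hence $\pi+\sigma\ge k$. Since $n=3\tau+2\pi+\sigma$, the reduction defined by any $f$-packing $P$ satisfies
\begin{equation}\label{eq:beta}
\beta=6w(P)-3n+2\pi+3\sigma\ge6w(P)-3n+2k.
\end{equation}

Let $\nu$ be the largest number of disjoint triples of $f$. By Theorem~\ref{thm:Fu}, $7\nu\ge3\tau$. Duplicate the $k$ covering pairs, so that all degrees become at least $3$, and apply Lemma~\ref{lem:CM}. We get an $f$-packing $P_1$ with
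\[
t(P_1)=\nu,\qquad w(P_1)\ge n-\frac{n+\ell+k}{4}\ge\frac n2-\frac{k+1}4.
\]
Its reduction has $\alpha\ge0$. The number $6w(P_1)-3n$ is a multiple of $3$ and is at least $-\frac32(k+1)$. So~\eqref{eq:beta} gives $\beta\ge0$ for $k=0$, for $k=2$ and for $k\ge3$. As the reduction is not free, we must have $k=1$ and $6w(P_1)-3n=-3$. In particular, $n$ is odd and $\beta\ge-1$.

By Claim~\ref{cl:pendant} there is a vertex $u$ of type $(1,2)$. Let $\{u,v\}$ be its pair. Since $k=1$, every vertex other than $u,v$ has degree at least $3$. The edges of $F$ have at most $\ell-2\le n-1$ non-empty traces on those $n-2$ vertices, counted with repetition. Apply Lemma~\ref{lem:CM} to these traces, and then add $\{u,v\}$. This gives an $f$-packing $P_2$ with
\[
t(P_2)=\nu',\qquad w(P_2)\ge1+(n-2)-\frac{2n-3}{4}=\frac n2-\frac14,
\]
where $\nu'$ is the largest number of disjoint triples avoiding $v$. As $n$ is odd, $w(P_2)\ge\frac{n+1}2$. So the reduction defined by $P_2$ has $\beta\ge5$ by~\eqref{eq:beta}, and $\gamma\ge0$ by~\eqref{eq:gamma}. Theorem~\ref{thm:Fu} gives $7\nu'\ge3(\tau-\tau_v)\ge3\tau-3$. Its surplus is therefore at least $(-3,5,0)$.

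This reduction is not free either, so $7\nu'<3\tau\le7\nu$. Hence $\nu\ge\nu'+1$, and the reduction defined by $P_1$ has $\alpha\ge4$. It remains to show that it has $\gamma\ge0$. If $\nu'\ge1$, then $\tau>\frac73$, and~\eqref{eq:gamma} gives $\gamma\ge-\frac72+\frac32\tau>0$.

Finally, suppose that $\nu'=0$, so that all the triples, say $d$ of them, contain $v$. The excess of $u$ is $\frac12$ and that of $v$ is at least $\frac d3-\frac12$, so $d\le3$. If $d=3$, all other vertices have excess $0$. Every vertex of a triple then lies in all three triples, which is impossible as they are distinct. If $d\le2$, at least two vertices lie in exactly one triple. Each of them has excess at least $\frac13$, and together with $u$ they violate~\eqref{eq:excess}. This proves~(c).
\end{proof}

\subsection{Choosing among the reductions}
We use two regions of the plane. The first is
\[
\mathcal A=\bigl\{(T,W)\in\mathbb R_+^2:\ T+W\ge\tfrac92,\ \ T+3W\ge\tfrac{11}2,\ \ 3T+W\ge\tfrac{11}2\bigr\}.
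\]
For the second, let $\psi(W)=7\ln(7/W)+W-7$ for $W>0$. This function decreases on $(0,7]$ to its minimum $\psi(7)=0$. Put
\[
\mathcal B=\bigl\{(T,W):\ W>0,\ \ T\ge\psi(\min\{W,7\})\bigr\}.
\]
Both regions lie in $\mathbb R_+^2$ and are closed under increasing a coordinate.

\begin{lemma}\label{lem:A}
Let $f$ be a fractional packing, and let $(T,W)\in\mathcal A$. Then there is an $f$-packing $P$ with
\[
21\,t(P)\ge9\tau-T,\qquad21\,w(P)\ge30\tau+14\pi-W.
\]
\end{lemma}
\begin{proof}
This is trivial for $f=0$. By induction on the numbers of vertices and edges of $F(f)$, it is enough to find a reduction with $(T+3\alpha,W+\gamma)\in\mathcal A$. In cases (a) and (c) of Lemma~\ref{lem:main} there is one with $\alpha,\gamma\ge0$.

In case (b), put $y=9(\varepsilon+\lambda)$ and $\delta=4-16\varepsilon-2\lambda$. The two reductions change $(T,W)$ by at least
\[
(3+y,\,-\delta)\qquad\text{and}\qquad(-y,\,3+\delta).
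\]
If $\delta\le0$, use the first. Otherwise $y,\delta\ge0$ and $y+\delta=4-7(\varepsilon-\lambda)\le4$. From now on we use only these inequalities, and $\mathcal A$ is symmetric, so we may assume that $y\le\delta$.

If $T\ge y$, use the second reduction. Both coordinates remain non-negative and their sum becomes at least $\frac92+3$, so the new point is in $\mathcal A$.

If $T<y$, use the first. The new first coordinate is at least $3$, and the second is at least $W-\delta>\frac92-y-\delta\ge\frac12$. Their sum is at least
\[
T+W+3+y-\delta\ge T+W+2y-1>3T+W-1\ge\tfrac92.
\]
Every point with sum at least $\frac92$ and both coordinates at least $\frac12$ is in $\mathcal A$.
\end{proof}

\begin{lemma}\label{lem:B}
Let $f$ be a fractional packing, and let $(T,W)\in\mathcal B$. Then there is an $f$-packing $P$ with
\[
7\,t(P)\ge3\tau-T,\qquad6\,w(P)\ge9\tau+4\pi-W.
\]
\end{lemma}
\begin{proof}
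We may assume that $W\le7$, so that $T\ge\psi(W)$. As before, the case $f=0$ is trivial, and otherwise we need a reduction with $(T+\alpha,W+\beta)\in\mathcal B$. Note that $\mathcal B$ contains every point $(T',W')$ with $W'>0$ and $T'\ge\psi(W')$. Case (a) of Lemma~\ref{lem:main} is immediate.

In case (b), put $y=3(\varepsilon+\lambda)$ and $\delta=2-5\varepsilon-\lambda$, so that $y+\delta\le2$. The two reductions change $(T,W)$ by at least
\[
(1+y,\,-\delta)\qquad\text{and}\qquad(-y,\,\delta).
\]
If $\delta\le0$, use the first. Otherwise let $r=\delta/W$. We have
\[
\psi(W)-\psi(W+\delta)=7\ln(1+r)-\delta.
\]
If this is at least $y$, use the second reduction. If not, then $7\ln(1+r)<2<7\ln\frac43$, so $r<\frac13$. Hence $W-\delta>0$ and
\[
\psi(W-\delta)-\psi(W)=7\ln(1+r)-\delta-7\ln(1-r^2)<y+7\ln\tfrac98<y+1.
\]
So the first reduction works.

In case (c), use the first reduction if $W\ge2$, since then
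\[
\psi(W-1)-\psi(W)\le7\ln2-1<4.
\]
Use the second if $W<2$, since then
\[
\psi(W)-\psi(W+5)>7\ln\tfrac72-5>3.\qedhere
\]
\end{proof}

To remove the terms $T$ and $W$ from these lemmas, we start with a reduction that has a positive surplus. The next lemma either provides one or finishes the rounding directly.

\begin{lemma}\label{lem:start}
Let $f$ be a fractional packing, and let $N$ be the union of its triples. The triples can be reweighted, without changing any $\tau_v$, so that one of the following holds:
\begin{itemize}
\item[(i)] Some vertex lies in exactly one or two triples.
\item[(ii)] Either $N=\emptyset$ or $|N|\ge4$, and there is an $f$-packing $P$ inside $N$ with $7t(P)\ge3\tau$ and $w(P)\ge|N|/2$.
\end{itemize}
\end{lemma}
\begin{proof}
While there are more than $|N|$ triples, use a linear dependence among them to make some weight vanish, as in Claim~\ref{cl:sparse}. If (i) fails at the end, then there are exactly $|N|$ triples, and every vertex of $N$ lies in three of them. Theorem~\ref{thm:Fu} and Lemma~\ref{lem:CM}, applied to a maximum matching of these triples, give~(ii).
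\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:gap}]
If $\pi\ge\frac12$, then $(8\pi,\pi)\in\mathcal A$, and Lemma~\ref{lem:A} gives the result. So let $\pi<\frac12$, and apply Lemma~\ref{lem:start}.

In case (i), use the reduction of Lemma~\ref{lem:two}. It satisfies
\[
(8\pi+3\alpha,\ \pi+\gamma)\ge(3+8\pi,\ 3-6\pi).
\]
The point on the right is non-negative and has sum at least $6$, so the point on the left is in $\mathcal A$. Applying Lemma~\ref{lem:A} to $f'$ with that point, and adding the gain of the reduction, gives the required $f$-packing.

In case (ii), the packing $P$ has enough triples, and we need only check $w$. If some pair of $f$ avoids $N$, add it to $P$. Since $3\tau\le|N|$, we then have
\[
21\,w(P)\ge\tfrac{21}2|N|+21\ge30\tau+13\pi.
\]
Otherwise every pair meets $N$, so $3\tau+\pi\le|N|$. If $N=\emptyset$, then $f=0$. If $|N|\ge4$, then
\[
30\tau+13\pi\le10|N|+3\pi\le\tfrac{21}2|N|\le21\,w(P).\qedhere
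\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:profile}]
Here $\pi=0$ and $3\tau=n$. Apply Lemma~\ref{lem:start}. Case (ii) is the desired conclusion. In case (i), Lemma~\ref{lem:two} gives a reduction with $\alpha\ge1$ and $\beta\ge0$. Since $\psi(2.99)<1.95$, the point $(0.99+\alpha,\ 2.99+\beta)$ is in $\mathcal B$. Applying Lemma~\ref{lem:B} to $f'$ with this point, we obtain an $f$-packing $P$ with
\[
7\,t(P)-n\ge-0.99,\qquad3\bigl(2\,w(P)-n\bigr)\ge-2.99.
\]
The numbers $7t(P)-n$ and $2w(P)-n$ are integers, so both are non-negative.
\end{proof}

This completes the proofs of Theorems~\ref{thm:gap} and~\ref{thm:profile}.

We remark that Theorem~\ref{thm:BH} also follows from Lemma~\ref{lem:B}. Letting $W$ tend to $0$, with $T=\psi(W)$, gives a packing with $w\ge\frac32\tau+\frac23\pi$. Trim an optimal fractional edge cover of $H$ as in Subsection~3.1, so that $n=3\tau+2\pi+\sigma$. Then $\rho(H)\le n-w\le\frac32\tau+\frac43\pi+\sigma\le\frac32\rho^*(H)$.

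\section{Nearly stable families of triples}
Suppose that each vertex $v$ of $H$ ranks the edges containing it by a linear order $\succeq_v$. Following~\cite{BH}, a family of edges \emph{dominates} an edge $e$ if it has a member $e'$ with $e'\succeq_v e$ for some $v\in e\cap e'$. A family is \emph{stable} if it dominates all edges.

Berger and Holzman showed that every $3$-uniform hypergraph with such preferences has a stable family of at most $n/2$ edges. They combined Theorem~\ref{thm:BH} with the following theorem of Aharoni and Fleiner.

\begin{theorem}[\cite{AF}]\label{thm:AF}
Every hypergraph with preferences has a fractional matching $x$ such that each edge $e$ contains a vertex $v$ with
\[
\sum\{x(e'):v\in e',\ e'\succeq_v e\}=1.
\]
\end{theorem}

Their argument, with Theorem~\ref{thm:gap} in place of Theorem~\ref{thm:BH}, shows what can be achieved with only as many triples as a perfect matching would use.

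\begin{theorem}
Every $3$-uniform hypergraph on $n$ vertices, with any preferences, has a family of at most $\lceil n/3\rceil$ edges and a set $X$ of at most $4n/21$ vertices such that the family dominates every edge disjoint from $X$.
\end{theorem}
\begin{proof}
Let $x$ be given by Theorem~\ref{thm:AF}, and let $S$ be the set of vertices of load $1$. The non-empty traces on $S$ of the edges with $x(e)>0$ form a hypergraph of rank at most $3$. In it, $x$ induces a fractional edge cover of size at most $|x|\le n/3$. By Theorem~\ref{thm:gap}, some family of at most $\lceil n/3\rceil$ edges of positive weight covers at least $\frac{17}{21}|S|$ vertices of $S$. Let $X$ be the rest of $S$.

Let $e$ be an edge disjoint from $X$, and let $v\in e$ be as in Theorem~\ref{thm:AF}. Then $v\in S\setminus X$, so $v$ lies in some member $e'$ of the family. The entire load of $v$ comes from edges that $v$ ranks at least as high as $e$. Since $x(e')>0$, it follows that $e'\succeq_v e$.
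\end{proof}

\end{document}
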